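\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ts}[1]{\mathrm{#1}}
\newcommand{\qe}{\bs{q}_{\ts{e}}}
\newcommand{\qs}{\bs{q}_{\ts{e}}^{\star}}
\newcommand{\we}{\bs{\omega}_{\ts{e}}}
\newcommand{\nve}{\bs{n}_{\ts{e}}}

\begin{document}

\title{\LARGE \bf A Short Proof of Local Exponential Stability for a Lyapunov-Based Switching Attitude Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Gon\c{c}alves, Bena, and P\'erez-Arancibia for their quaternion-based switching attitude controller. The original argument analyzes two \textit{closed-loop} (CL) subsystems and joins them through a theorem on multiple \textit{Lyapunov functions} (LFs). Here, one inequality shows that the controller never switches inside an explicit invariant neighborhood of the fixed set, so a single energy identity settles the problem. The proof invokes no stability theorem. It yields local exponential stability, with an explicit rate, for all positive values of the gains, the switching weight, and the hysteresis margin. Separately, we recover the saddle-point property of the undesired equilibrium and, under a gain condition, the original estimate of the region of attraction. Under the same condition, convergence is global if the hysteresis margin is less than four times the switching weight.
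\end{abstract}

\section{Introduction}
\label{Section01}
A rapidly spinning \textit{uncrewed aerial vehicle} (UAV) that receives a new attitude command can either brake and turn back or complete its turn. Which option costs less depends on its angular velocity as well as on its orientation. In quaternion coordinates, the two options lead to antipodal values of the \textit{attitude-error quaternion} (AEQ), and a controller can choose between them by switching one sign. This choice makes the \textit{closed-loop} (CL) dynamics a switching system, whose stability must then be established.

Several analyses of such controllers are available. Specifically, \cite{Mayhew2009,Mayhew2011} introduce hysteretic quaternion controllers, including a backstepping design close to the one studied here, and prove global asymptotic stability with hybrid-systems theory; \cite{Lee,Berkane} obtain exponential results for hybrid controllers on the rotation group; \cite{Lopez} gives a brief convergence argument for a different law, which switches on the attitude error alone; and \cite{Goncalves2024a} switches on the difference between two \textit{Lyapunov functions} (LFs). Our subject is the controller of Gon\c{c}alves, Bena, and P\'erez-Arancibia~\cite{Goncalves2024b}, which adds a weight $c$ to these LFs. Their main result, Proposition~1 of~\cite{Goncalves2024b}, asserts local asymptotic stability for all positive gains. Its proof bounds the derivative of a weighted LF through a matrix inequality, applies Lyapunov's theorem to each subsystem, compares LF values across switching instants, and concludes with the multiple-LF theorem in~\cite[Theorem~3.1]{Liberzon}. The proof in~\cite{Goncalves2024a} rests on the same theorem.

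In this paper, we dispense with all four steps by no longer requiring that the function that proves stability be the function that triggers the switching. We use the unweighted energy, whose cross terms cancel exactly, whatever the value of $c$. This energy need not decrease at a switch, but we show that no switch occurs once it is at most $\min\{2,4c\}$. The energy and its derivative are known: it is a backstepping LF of the kind used in~\cite{Mayhew2009,Mayhew2011}, and it appears in~\cite{Goncalves2024a} and as the case $c=1$ in~\cite{Goncalves2024b}. That hysteresis suppresses switching near a target is also a familiar idea. Our contribution is the inequality that combines the two into a complete proof, valid for all positive parameter values.

Section~\ref{Section02} recalls the model and the controller, and Section~\ref{Section03} writes both subsystems as one and formulates the stability problem. Section~\ref{Section04} proves the main result and then treats the supplementary findings of~\cite{Goncalves2024b}. Section~\ref{Section05} evaluates the bounds for the published flight-test gains, and Section~\ref{Section06} concludes.

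\vspace{1ex}
\textit{\textbf{Notation:}}
\begin{enumerate}
\item Vectors, quaternions, and matrices are set in bold.
\item A unit quaternion is a pair $(m,\bs{n})\in\mathbb{R}\times\mathbb{R}^3$ with $m^2+\|\bs{n}\|^2=1$, where $\|\cdot\|$ is the Euclidean norm.
\item We write $\otimes$ for quaternion multiplication and $\qs=(1,\bs{0})$ for its identity element.
\end{enumerate}

\section{Attitude Model and Switching Controller}
\label{Section02}
\subsection{Rigid-Body Dynamics}
A rigid UAV with attitude $\bs{q}$, body-frame angular velocity $\bs{\omega}$, inertia matrix $\bs{J}$, and input torque $\bs{\tau}$ obeys
\begin{align}
\dot{\bs{q}}=\tfrac12\,\bs{q}\otimes(0,\bs{\omega}),\qquad
\bs{J}\dot{\bs{\omega}}=\bs{\tau}-\bs{\omega}\times\bs{J}\bs{\omega}.
\label{EQ01}
\end{align}
Let $\bs{q}_{\ts{d}}$ be the attitude reference, and let $\bs{\omega}_{\ts{d}}$ be its angular velocity written in the UAV's body frame. The AEQ $\qe=\bs{q}^{-1}\otimes\bs{q}_{\ts{d}}=(m_{\ts{e}},\nve)$ and the error $\we=\bs{\omega}_{\ts{d}}-\bs{\omega}$ then satisfy
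\begin{align}
\dot{\bs{q}}_{\ts{e}}=\tfrac12\,(0,\we)\otimes\qe.
\label{EQ02}
\end{align}

\subsection{Torque Law and Switching Condition}
Fix positive gains $k_q$, $k_\omega$, and $k_n$, a weight $c>0$, and a hysteresis margin $\delta>0$. For $\sigma\in\{+1,-1\}$, define
\begin{align}
\begin{split}
\bs{\nu}_\sigma&=\we+\sigma k_n\nve,\qquad
K_\sigma=\frac{\|\bs{\nu}_\sigma\|^2}{2k_q},\\
V_\sigma&=K_\sigma+2c\,(1-\sigma m_{\ts{e}}).
\end{split}
\label{EQ03}
\end{align}
The controller of~\cite{Goncalves2024b} applies the torque
\begin{align}
\begin{split}
\bs{\tau}_\sigma={}&\bs{J}\left(\sigma k_q\nve+k_\omega\bs{\nu}_\sigma+\dot{\bs{\omega}}_{\ts{d}}+\sigma k_n\dot{\bs{n}}_{\ts{e}}\right)\\
&+\bs{\omega}\times\bs{J}\bs{\omega}
\end{split}
\label{EQ04}
\end{align}
and monitors $\Lambda=V_{-1}-V_{+1}$. It sets $\sigma=+1$ when $\Lambda\geq\delta$, sets $\sigma=-1$ when $\Lambda\leq-\delta$, and otherwise keeps $\sigma$. Thus, $\sigma$ changes sign exactly when $\sigma\Lambda\leq-\delta$. A switch leaves $\qe$ and $\we$ unchanged.

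\section{CL Dynamics and Stability Problem}
\label{Section03}
\subsection{A Common Form for the Two Subsystems}
We absorb the sign into the state by writing $m=\sigma m_{\ts{e}}$, $\bs{n}=\sigma\nve$, and $\bs{\nu}=\bs{\nu}_\sigma$. Between switches, (\ref{EQ01})--(\ref{EQ04}) give
\begin{align}
\begin{split}
\dot{m}&=-\tfrac12\,\bs{n}^T(\bs{\nu}-k_n\bs{n}),\\
\dot{\bs{n}}&=\tfrac12\,m\,(\bs{\nu}-k_n\bs{n})+\tfrac12\,\bs{\nu}\times\bs{n},\\
\dot{\bs{\nu}}&=-k_q\bs{n}-k_\omega\bs{\nu},
\end{split}
\label{EQ05}
\end{align}
which is system~(8) of~\cite{Goncalves2024b} for either value of $\sigma$. By~(\ref{EQ03}), the condition for a switch reads
\begin{align}
\sigma\Lambda=V_{-\sigma}-V_\sigma=K_{-\sigma}-K_\sigma+4cm\leq-\delta.
\label{EQ06}
\end{align}

\subsection{Stability Problem}
The fixed set under study is
\begin{align*}
\mathcal{A}=\left\{(\qe,\bs{\nu}_\sigma,\sigma)\;\middle|\;\qe=\sigma\qs,\ \bs{\nu}_\sigma=\bs{0},\ \sigma=\pm1\right\}.
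\end{align*}
We measure the squared distance to $\mathcal{A}$ by the energy
\begin{align}
W=\frac{\|\bs{\nu}_\sigma\|^2}{2k_q}+\|\qe-\sigma\qs\|^2=K_\sigma+2(1-m).
\label{EQ07}
\end{align}
Using $\we$ in place of $\bs{\nu}_\sigma$ would give an equivalent distance, because $\|\bs{\nu}_\sigma-\we\|\leq k_n\|\qe-\sigma\qs\|$. We must show that if $W$ starts small, then it stays small and tends to zero.

\section{Stability of the Switching Dynamics}
\label{Section04}
\subsection{Main Result}
The following statement contains Proposition~1 of~\cite{Goncalves2024b}.

\vspace{1ex}
\noindent\textbf{Proposition 1.} \textit{Assume that the references are smooth and that $k_q$, $k_\omega$, $k_n$, $c$, and $\delta$ are arbitrary positive constants. Set}
\begin{align*}
r=\min\{2,\,4c\},\qquad \lambda=\min\{2k_\omega,\,k_n/2\}.
\end{align*}
\textit{Then, every CL solution with $W(0)\leq r$ exists for all $t\geq0$, never switches, and satisfies $W(t)\leq e^{-\lambda t}W(0)$. In particular, $\mathcal{A}$ is locally exponentially stable, and hence locally asymptotically stable.}

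\vspace{1ex}
\noindent\textit{Proof.} Along~(\ref{EQ05}), the terms $\pm\bs{n}^T\bs{\nu}$ in $\dot{W}$ cancel, leaving
\begin{align}
\dot{W}=-2k_\omega K_\sigma-k_n(1-m^2)\leq0.
\label{EQ08}
\end{align}
At any state with $W\leq r$, since $r\leq2$,
\begin{align}
0\leq K_\sigma\leq r-2(1-m)\leq rm.
\label{EQ09}
\end{align}
Hence $m\geq0$ and $K_\sigma\leq4cm$, so the switching condition~(\ref{EQ06}) fails. By~(\ref{EQ08}), the bound $W\leq r$ would still hold at the instant of a first switch; therefore, there is none. The solution thus follows~(\ref{EQ05}) inside the compact set $\{W\leq r\}$ for all $t\geq0$. There, $m\geq0$ implies $1-m^2\geq1-m$, so~(\ref{EQ08}) gives $\dot{W}\leq-\lambda W$; that is, $e^{\lambda t}W(t)$ is nonincreasing. \hfill$\square$

\vspace{1ex}
For comparison, the general estimate in~\cite{Goncalves2024b} assumes $c<4k_nk_\omega/k_q$. It also uses $(c-1)\bs{\nu}^T\bs{n}\leq c\|\bs{\nu}\|\|\bs{n}\|$, which holds at all states only if $c\geq\frac12$. Proposition~1 needs neither restriction. The bound $1-m^2\geq1-m$ is used in~\cite{Goncalves2024b} to obtain the rate $2k_\omega$ when $c=1$ and $k_n=4k_\omega$, and $\lambda$ equals that rate for those gains.

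\subsection{Saddle Point and Region of Attraction}
The proof in~\cite{Goncalves2024b} also exhibits a saddle point and estimates the region of attraction. Proposition~1 depends on neither finding; we derive both for completeness.

The undesired equilibrium of~(\ref{EQ05}) is the point $\bs{p}$ at which $(m,\bs{n},\bs{\nu})=(-1,\bs{0},\bs{0})$. In the local coordinates $(\bs{n},\bs{\nu})$, the linearization at $\bs{p}$ consists of three copies of
\begin{align*}
\begin{bmatrix} k_n/2 & -1/2\\ -k_q & -k_\omega\end{bmatrix}.
\end{align*}
The determinant, $-(k_nk_\omega+k_q)/2$, is negative. The eigenvalues are therefore real and of opposite signs, and $\bs{p}$ is a saddle point of~(\ref{EQ05}).

Far from $\mathcal{A}$, switches do occur, and we return to the weighted LF $V=V_\sigma$ of~\cite{Goncalves2024b}. Case~(i) below is the estimate given there. Case~(ii) uses the idea, taken from~\cite{Mayhew2009,Mayhew2011}, that a small hysteresis margin keeps the motion away from $\bs{p}$.

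\vspace{1ex}
\noindent\textbf{Proposition 2.} \textit{In the setting of Proposition~1, assume that}
\begin{align}
(c-1)^2<4c\,k_nk_\omega/k_q.
\label{EQ10}
\end{align}
\textit{Then, every CL solution exists for all $t\geq0$ and switches at most $V(0)/\delta$ times. It converges exponentially to $\mathcal{A}$ if (i)~$V(0)<4c$ or (ii)~$\delta<4c$. Convergence in case~(i) also holds for each subsystem, that is, with $\sigma$ held fixed.}

\vspace{1ex}
\noindent\textit{Proof.} Let $\rho=\|\bs{n}\|^2+\|\bs{\nu}\|^2$. Along~(\ref{EQ05}),
\begin{align*}
\dot{V}=-\frac{k_\omega}{k_q}\|\bs{\nu}\|^2+(c-1)\,\bs{\nu}^T\bs{n}-ck_n\|\bs{n}\|^2\leq-\mu\rho
\end{align*}
for some $\mu>0$, because~(\ref{EQ10}) makes this quadratic form negative definite. By~(\ref{EQ06}), each switch lowers $V\geq0$ by at least $\delta$. This bounds both the state and the number of switches, so the solution exists for all $t\geq0$.

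At $\bs{p}$, the continuous functions $V$ and $\sigma\Lambda$ equal $4c$ and $-4c$, respectively. Between switches, $V\leq V(0)<4c$ in case~(i), and $\sigma\Lambda>-\delta>-4c$ in case~(ii). In both cases, the motion avoids a neighborhood of $\bs{p}$, so there is an $\varepsilon>0$ such that $\rho\geq\varepsilon$ whenever $m<0$. Thus, $1-m\leq2\rho/\varepsilon$ when $m<0$, while $1-m\leq1-m^2\leq\rho$ when $m\geq0$. Consequently, $V\leq C\rho$ between switches, for some constant $C>0$, and $V(t)\leq e^{-\mu t/C}V(0)$. The claim follows from $W\leq\max\{1,1/c\}\,V$. The argument for case~(i) applies unchanged if switching is disabled. \hfill$\square$

\vspace{1ex}
Condition~(\ref{EQ10}) always holds for $c=1$. It also holds for $\frac12\leq c<4k_nk_\omega/k_q$, since then $(c-1)^2\leq c^2$. Moreover, if $c<1$, then $V<4c$ implies $W\leq V/c<4$. Because~(\ref{EQ05}) does not involve $c$, the case $c=1$ then gives convergence with $\sigma$ held fixed. Hence, for each subsystem, $\{V_\sigma<4c\}$ lies in the region of attraction over the entire range $0<c<4k_nk_\omega/k_q$ stated in~\cite{Goncalves2024b}.

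\section{Application to the Flight-Test Gains}
\label{Section05}
The experiments reported in~\cite{Goncalves2024b} use $k_q=10$, $k_\omega=100$, $k_n=10$, and $c=2$. For these values, Proposition~1 gives $r=2$ and $\lambda=5\,\ts{s}^{-1}$, regardless of $\delta$. Condition~(\ref{EQ10}) reads $1<800$. The five initial states tabulated in~\cite{Goncalves2024b} have values of $V$ between $5.90$ and $7.97$, all below $4c=8$, so case~(i) of Proposition~2 applies to each of them. If $\delta<8$, case~(ii) shows that the modeled system converges from every initial state.

\section{Conclusions}
\label{Section06}
We proved the stability theorem of~\cite{Goncalves2024b} from the identity~(\ref{EQ08}) and the inequality~(\ref{EQ09}). Together, they exclude switching near the fixed set, which makes switching-systems theory unnecessary and gives local exponential stability for all positive parameter values. The weighted LF and a condition on the gains enter only when the analysis is extended to states from which the controller can still switch.

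\end{document}
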